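# Robust Alternating Minimization for Matrix Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank matrix from random entries, some of which are corrupted by an adversary who has seen the sample. We show that incoherence, the standard assumption for this problem, can be removed. Suppose that the rows of an $n\times n$ rational matrix contain $b$ disjoint bases, and so do its columns. If its rank is at most $b$ and its entries have polynomial bit length, a deterministic polynomial-time algorithm recovers it exactly at sampling rate $p=O(\log n/b)$, despite $\Omega(pb)$ corruptions in every row and column. Both orders are optimal. For example, a matrix of rank $r\le\sqrt n$ with factors in general position can be recovered from $O(nr\log n)$ entries with an $\Omega(1/r)$ fraction corrupted, however coherent or ill-conditioned it is.

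## 1 Introduction

### Background

In robust matrix completion we see a random subset of the entries of a rank $r$ matrix $L^*\in\mathbb R^{m\times n}$. Some of the values have been replaced by arbitrary numbers, and we must reconstruct $L^*$.

Low rank alone is not enough, since a matrix with one nonzero entry usually looks like zero on the sample. The usual remedy is incoherence, which requires the singular vectors to have no large coordinates. This excludes much more than it needs to. Rescaling the rows and columns of a matrix can make it almost maximally coherent, yet does not change whether its observed entries determine it. We replace incoherence by a condition that involves only linear dependence.

### Related Work

Our starting point is the theorem of Singh [1], which allows the corruptions to depend on the sample. For a $\mu$-incoherent matrix with $m\le n$ and extreme nonzero singular values $\sigma_1^*,\sigma_r^*$, it states that alternating robust regression reaches error $\epsilon'$ when the sampling rate $p$ and corruption fraction $\epsilon$ satisfy

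$$p\gtrsim\Big(\frac{\sigma_1^*}{\sigma_r^*}\Big)^4\frac{\mu^4r^{4.5}\log n\,\log(r\sigma_1^*/\epsilon')}{m},\qquad \epsilon\lesssim\frac{(\sigma_r^*)^2}{(\sigma_1^*)^4\mu^2r^2}.$$

Cherapanamjeri, Gupta and Jain [2] tolerate a fraction of order $1/(\mu^2r)$, with sampling quadratic in $r$ and corruptions independent of the sample. Other guarantees use gradient descent [3], convex programming [4] or a leave-one-out analysis [5]. Without corruptions, Hariri [6] and Yan et al. [7] recently attained the rate $\mu^2r\log n/n$ for square matrices, matching the lower bound of Candès and Tao [8]. All of these results assume incoherence.

Coherent matrices can be completed if the sampling law is adapted to them [9], and rescaling has been proposed as a practical remedy under uniform sampling [10]. Generic matrices are uniquely determined by few entries [11], but that argument gives no efficient algorithm. The closest algorithmic work is by Kelner et al. [12]. They complete 99% of the rows and columns of any low-rank matrix, and complete the rest under a quantitative regularity condition. They allow norm-bounded noise rather than arbitrary outliers.

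We borrow several ideas. Measuring progress outside a small unknown set of rows and columns comes from [12]. The log-determinant surrogate for rank is due to Fazel, Hindi and Boyd [13]. Rescaling to reduce leverage appears in [14, 15]. Our sampling inequality combines Christiano's strong convexity estimate for the log-determinant [16] with sample compression [17]. The last phase of the algorithm uses a form of Karger's matroid sampling theorem [18] and resembles Zémor's expander decoder [19].

### Contributions

Our main contribution is exact recovery under sample-dependent corruptions with no incoherence assumption. For each fixed matrix, the leading term of our sampling rate is within a factor $O(\log(m+n))$ of the rate needed for uniqueness even without corruptions.

On incoherent matrices of any rank, the same algorithm needs only $p\gtrsim\mu^2r\log n/m$ and $\epsilon\lesssim1/(\mu^2r)$. This improves both conditions of [1]. Unlike [1], we work in the bit model: the entries are rational and the output is exact.

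### Paper Organization

Section 2 gives the assumptions, Section 3 the algorithm and main theorem, and Section 4 an outline of the analysis. Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Problem Setup

Put $d=m+n$. A *line* is a row or a column. We write $i$ for rows, $j$ for columns and $v$ for either. A rational is *$B$-bit* if its numerator and denominator have absolute value at most $2^B$.

**Definition 1.** *A rank $r$ matrix with singular value decomposition $U\Sigma V^T$ is $\mu$-incoherent if $\|U_i\|^2\le\mu^2r/m$ and $\|V_j\|^2\le\mu^2r/n$ for all $i,j$.*

**Definition 2.** *A matrix is $(b_1,b_2)$-redundant if it has $b_1$ disjoint sets of rows that are each a basis of its row space, and $b_2$ disjoint sets of columns that are each a basis of its column space.*

Every nonzero matrix is $(1,1)$-redundant, and redundancy is invariant under rescaling lines. If every $r$ rows and every $r$ columns are independent, then $b_1=\lfloor m/r\rfloor$ and $b_2=\lfloor n/r\rfloor$ are valid.

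Incoherence implies redundancy. If deleting $t$ rows lowers the rank by $g$, then a $g$-dimensional subspace of the column space is supported on those rows, so $g\le t\mu^2r/m$. By Edmonds' theorem (Theorem 12), we may take

$$b_1=\lfloor m/(\mu^2r)\rfloor,\qquad b_2=\lfloor n/(\mu^2r)\rfloor.\tag{1}$$

We observe $P_\Omega(M)=P_\Omega(L^*)+S$, where $P_\Omega$ zeroes the entries outside $\Omega$. Below, $c_0>0$ is a small absolute constant.

**Assumption 1. Rank and redundancy of $L^*$:** *$L^*$ is a fixed $(b_1,b_2)$-redundant matrix of rank $r\ge1$ with $B$-bit entries.*

**Assumption 2. Sampling of $\Omega$:** *Each entry belongs to $\Omega$ independently with probability $p$.*

**Assumption 3. Sparsity of $S$:** *$S$ is supported on $\Omega$, with at most $h_1=\lfloor c_0pb_2\rfloor$ nonzero entries per row and $h_2=\lfloor c_0pb_1\rfloor$ per column. It may depend arbitrarily on $\Omega$ and $L^*$.*

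An observed value that is not $B$-bit must be corrupted, and we replace it by zero.

## 3 Algorithm and Main Result

Each round extracts a subspace from the current estimate, regresses all rows on it, and transposes the problem. The subspace may miss some directions of the true row space, and it may be wrong in some coordinates. The early rounds therefore fit the rows jointly, allowing extra directions and discounting lines that fit badly. The late rounds decode each row separately.

Fix a sufficiently small rational absolute constant $\eta>0$, and put $c_0=\eta^7$ and $C_0=\eta^{-7}$. Define

$$\beta=\frac1{\eta b_2},\qquad \tau_{\rm r}=\frac1{\eta^3b_1},\qquad \tau_{\rm c}=\frac1{\eta^3b_2},\qquad \tau^2=\tau_{\rm r}\tau_{\rm c},\qquad \gamma=\frac{\tau^2}p.$$

For a row $v$ set $\tau_v=\tau_{\rm r}$ and $\pi_v=\eta\tau_{\rm r}$. For a column set $\tau_v=\tau_{\rm c}$ and $\pi_v=32\beta$. In both cases $\pi_v\le\eta\tau_v$.

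For a subspace $\mathcal A\subseteq\mathbb R^n$ with orthogonal projector $P_{\mathcal A}$, the *leverage* of coordinate $j$ is $\ell_j(\mathcal A)=(P_{\mathcal A})_{jj}$. A set $J$ is a *coordinate basis* of $\mathcal A$ if restriction to $J$ is a bijection from $\mathcal A$ to $\mathbb R^J$.

**Algorithm 1: Robust alternating minimization without incoherence**

*Input:* $\Omega$, $P_\Omega(M)$, $p$, $b_1$, $b_2$, $B$. Set $X=0$ and $t_0=\lceil\log_2(d/\eta)\rceil$. For $t=1,\dots,2t_0$:

1. **Prune.** Choose $I\subseteq[m]$ and $J\subseteq[n]$ to minimize $\operatorname{rank}X_{I,J}+2|I^c|/b_1+\beta|J^c|$. Let $\widehat{\mathcal V}\subseteq\mathbb R^n$ be the row space of $X_{I,J}$, padded with zeros.
2. If $t\le t_0$:
   - **Clean.** Among the observed positions where $M\ne X$, choose a largest set with at most $h_1$ per row and $h_2$ per column. Let $M'$ be a copy of $M$ with these entries overwritten by those of $X$.
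   - **Scale.** Start from $W=\operatorname{diag}(w)=\mathrm{Id}$. While some $\ell_j(W\widehat{\mathcal V})>8\beta$, halve $w_j$. Put $\mathcal A=W\widehat{\mathcal V}$ and $\lambda=2^{-2B-2}\min_jw_j$.
   - **Fit.** Compute $G$ as described below, and set $X=\lambda G_{12}W^{-1}$.
3. If $t>t_0$, **decode** each row. Find a largest family of disjoint coordinate bases of $\widehat{\mathcal V}$ among its observed positions. Interpolate the observed values on each basis. Take the most frequent resulting vector as the new row of $X$, or zero if there is none.
4. Replace each entry of $X$ by the $B$-bit rational within $2^{-2B-2}$ of it, or by zero if there is none. Transpose the problem, exchanging $b_1$ and $b_2$ in all definitions.

*Output:* $X$.

The variables of the fitting step are a $d\times d$ matrix $G\succeq0$, with off-diagonal block $G_{12}\in\mathbb R^{m\times n}$, and a scale $x_v\in\{1,2,4,\dots\}$ for each line. Let $\kappa=2^{\operatorname{poly}(d,B)}$ for a sufficiently large fixed polynomial. Put

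$$D=\operatorname{diag}(x),\quad \bar G=\operatorname{diag}(G_{11},\,G_{22}+\kappa P_{\mathcal A}),\quad e_{ij}=(G_{12})_{ij}-\frac{M'_{ij}w_j}\lambda,\quad q_{ij}=\frac{e_{ij}^2}{\tau^2x_ix_j+e_{ij}^2}.$$

We decrease the objective

$$F(G,x)=\ln\frac{\det(D+\bar G)}{\det D}+\gamma\sum_{\Omega}\ln\Big(1+\frac{e_{ij}^2}{\tau^2x_ix_j}\Big)+\sum_v\pi_v\log_2x_v.$$

Writing $e'_{ij}$ for the residuals of a candidate $G'$, define

$$\operatorname{load}_v=1-x_v[(D+\bar G)^{-1}]_{vv}+\gamma\sum_{(i,j)\in\Omega\text{ on }v}q_{ij},$$

$$\mathcal Q(G')=\langle(D+\bar G)^{-1},G'\rangle+\gamma\sum_\Omega\frac{(e'_{ij})^2}{\tau^2x_ix_j+e_{ij}^2}.$$

Start from $G=0$ and $x=\mathbf 1$. Make the following moves, one at a time, until none applies.

- Double $x_v$ if $\operatorname{load}_v>3\pi_v$.
- Halve $x_v$ if $x_v>1$ and $\operatorname{load}_v<\pi_v/2$.
- Minimize the convex function $\mathcal Q$ over $G'\succeq0$ to additive error $\eta$. Replace $G$ by the result if $\mathcal Q(G')\le\mathcal Q(G)-\eta$.

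**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and*

$$p\ge C_0\left(\frac{\log d}{\min(b_1,b_2)}+\frac{r\log(dB)}{b_1b_2}\right).\tag{2}$$

*With probability at least $1-d^{-10}$ over $\Omega$, Algorithm 1 returns $L^*$ exactly for every $S$ satisfying Assumption 3. It runs in time polynomial in $d$, $B$ and the input length.*

*If $L^*$ is $\mu$-incoherent and $b_1,b_2$ are given by (1), the second term of (2) can be omitted.*

The first term of (2) dominates, up to a constant, when $r\le\max(b_1,b_2)$ and $B\le d^{O(1)}$. With high probability every line has at most twice its expected number of observations. Assumption 3 then permits a corruption fraction $\frac{c_0}2\min(b_1/m,b_2/n)$ in every line.

For example, consider the $n\times n$ matrix $L^*_{ij}=\sum_{a=0}^{r-1}2^{a(i+j)}$ with $2\le r\le\sqrt n$. Its column space contains $(2^i)_i$, so $\mu^2r\ge3n/4$ and guarantees based on incoherence are vacuous. Its factors are Vandermonde matrices, so $b_1=b_2=\lfloor n/r\rfloor$. Theorem 1 recovers it from $O(nr\log n)$ entries with an $\Omega(1/r)$ fraction corrupted.

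The next statement shows in what sense the theorem is sharp. The sampling bound in (b) is the argument of [8].

**Proposition 2.** *(a) Let $L^*\neq0$ be arbitrary, and take $b_1,b_2$ as large as possible. If $p\le1/(8\min(b_1,b_2))$, then with probability at least $3/4$ another rank $r$, $(b_1,b_2)$-redundant matrix agrees with $L^*$ on $\Omega$.*

*(b) For $n=rb$ there is an $n\times n$, rank $r$, $(b,b)$-redundant matrix whose observations are, with probability at least $1/2$, consistent with a second such matrix in either of two cases:*

- *$p\le\min(1/2,\log n/(4b))$ and there are no corruptions;*
- *the adversary may corrupt $2pb$ entries of one row.*

## 4 Analysis

Principal angles are sensitive to rescaling. We instead measure progress by the number of lines needed to cover the errors.

**Definition 3.** *$\operatorname{dist}(X,L^*)$ is the minimum of $|I_0|/b_1+|J_0|/(\eta b_2)$ over sets of rows $I_0$ and columns $J_0$ outside which $X=L^*$.*

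No special initialization is needed, since every $X$ has $\operatorname{dist}(X,L^*)\le d$. The main step is a contraction that holds for all iterates at once.

**Theorem 3.** *Under the hypotheses of Theorem 1, the following holds with probability at least $1-d^{-10}$, in both orientations, for every admissible $S$ and every $B$-bit matrix $X$. Suppose $\operatorname{dist}(X,L^*)\le k$. Run a fitting round if $k\ge\eta$, or a decoding round if $k\le\eta$. Then the distance in the transposed problem is at most $k/2$.*

The proof has three parts. First, pruning yields a subspace that differs from the true row space in $O(k)$ directions and $O(k/\beta)$ coordinates. Second, the fitting step stops at an approximate stationary point of $F$. We show that every such point is correct outside $O(\eta^2kb_1)$ rows and $O(\eta kb_2)$ columns. Third, once $k\le\eta$ no direction is missing, and interpolation with a majority vote continues the contraction.

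Splitting the sample would not make the iterates independent of the remaining observations, because corruptions in one part may depend on the other parts. Instead, Lemma 7 shows that the scaled subspace is close to a member of a small family fixed before sampling. Lemma 10 gives a sampling inequality strong enough for a union bound over that family. The size of the family accounts for the second term of (2).

## 5 Future Work

We do not know whether the second term of (2) is needed for coherent matrices of large rank. The corruption budget is optimal as a function of $p$ and the redundancy, but particular matrices may tolerate more. Our algorithm uses exact ranks and many semidefinite programs. Faster versions, and versions for real entries with dense noise, are left open.

## A Appendix

Constants in $O(\cdot)$ are absolute and independent of $\eta$. We write $\operatorname{poly}$ for a fixed polynomial in $d,B$, $\mathcal V^*$ for the row space of $L^*$, and $\Pi_J$ for the projector onto the coordinates $J$. We use two standard facts.

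**(F1)** The least trace of a positive semidefinite matrix with off-diagonal block $Z$ is $2\|Z\|_*$.

**(F2)** Multiply the coordinates of a subspace in a set $\Gamma$ by factors in $[0,1]$. Then no leverage outside $\Gamma$ decreases, and the total leverage on $\Gamma$ does not increase. Indeed, $\ell_j(\mathcal A)=\max\{y_j^2:y\in\mathcal A,\|y\|\le1\}$, and the leverages sum to the dimension.

### Proof of Theorem 1

By Theorem 3, the distance after $t\le t_0$ rounds is at most $\max(d2^{-t},\eta)$. It is therefore at most $\eta$ when decoding starts, and at most $\eta2^{-t_0}<1/d$ at the end. A nonzero distance is at least $1/d$, so the output is $L^*$.

For the running time, note that $|I^c|+\operatorname{rank}X_{I,J}$ is the rank of the columns $I^c\sqcup J$ of $[\mathrm{Id}\ \ X]$. Pruning is thus a submodular minimization, which takes polynomial time [22]. Cleaning is a maximum flow problem, decoding uses Theorem 12, and rounding uses continued fractions. Scaling and fitting are covered by Lemmas 6 and 8. ∎

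### Proof of Proposition 2

(a) Assume $b_1\le b_2$. By Theorem 12, deleting some set $\Gamma$ of rows lowers the rank by $g\ge1$, where $|\Gamma|<g(b_1+1)\le2gb_1$. The column space has a $g$-dimensional subspace supported on $\Gamma$.

By Markov's inequality, with probability at least $3/4$ the first column has fewer than $g$ observations in $\Gamma$. Some nonzero vector in that subspace then vanishes on all of them. Adding a small multiple of it to the first column preserves the observations, the rank and the disjoint bases.

(b) Take $r$ diagonal all-ones blocks of size $b\times b$. Doubling a row preserves rank and redundancy. In the first case, each row has no observation in its block with probability $(1-p)^b\ge n^{-1/2}$, independently. Some row therefore has none with probability at least $1-e^{-\sqrt n}$. In the second case, the first row has at most $2pb$ observations in its block with probability at least $1/2$, and the adversary doubles them. ∎

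### Proof of Theorem 3

We work on the events of Lemmas 7 and 11, in both orientations. Fix $I_0,J_0$ attaining the distance, and put $I'=I\setminus I_0$ and $J'=J\setminus J_0$.

*Fitting round.* By Lemma 8, the new errors lie in $O(\eta^2kb_1)$ rows and $O(\eta kb_2)$ columns. After transposition these have weights $1/(\eta b_1)$ and $1/b_2$, respectively. The new distance is $O(\eta k)\le k/2$.

*Decoding round.* Since $k\le\eta<1/4$, Lemma 4 gives $\dim\widehat{\mathcal V}=\operatorname{rank}L^*_{I',J'}=r$. Thus restriction to $J'$ maps $\widehat{\mathcal V}$ and $\mathcal V^*$ bijectively onto the same space. Each row of $L^*$ agrees on $J'$ with a unique $y\in\widehat{\mathcal V}$. Also $|J'^c|\le7\eta kb_2$.

Suppose a row has at most $pb_2/20$ observations outside $J'$. By Lemma 11(a), the algorithm finds at least $pb_2/4-pb_2/20=pb_2/5$ disjoint bases for it. At most $pb_2/20+h_1<pb_2/10$ of these meet $J'^c$ or contain a corruption. The others all give $y$, so $y$ wins the vote.

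By Lemma 11(b), at most $\eta(b_1/b_2)|J'^c|$ rows violate the supposition. The new distance is at most $2|J'^c|/b_2\le14\eta k\le k/2$. ∎

**Lemma 4.** *(Pruning) We have*

$$\dim\widehat{\mathcal V}\le r+2k,\qquad \operatorname{rank}L^*_{I',J'}\ge r-4k,\qquad \beta|J'^c|\le7k.$$

*If $\widehat{\mathcal V}\neq0$, it has at least $1/(2\beta)$ disjoint coordinate bases.*

*Proof.* Put $\hat r=\dim\widehat{\mathcal V}$, $r'=\operatorname{rank}L^*_{I',J'}$, $a_1=|I^c|/b_1$ and $a_2=\beta|J^c|$. Comparing $(I,J)$ with $(I_0^c,J_0^c)$ gives $\hat r+2a_1+a_2\le r+2k$.

Factor $L^*$ through $\mathbb R^r$. Applying Theorem 12 to each factor, and then Sylvester's rank inequality, gives $r'\ge r-a_1-\eta a_2-k$. Since $r'\le\hat r$, we obtain $a_1+(1-\eta)a_2\le3k$. The three bounds follow.

By minimality, deleting $t$ more columns lowers the rank of $X_{I,J}$ by at most $\beta t$. Theorem 12 gives $\lfloor1/\beta\rfloor\ge1/(2\beta)$ disjoint bases. ∎

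**Lemma 5.** *(Cleaning) The set $S'$ of observed positions where $M'\ne L^*$ satisfies $\gamma|S'|\le k$.*

*Proof.* Put $h=h_1|I_0|+h_2|J_0|\le c_0pb_1b_2k$. Let $S_0$ be the set of corrupted positions in $I_0^c\times J_0^c$, and let $S_1$ be the overwritten set.

The set $S_0$ is a feasible choice, so $|S_1|\ge|S_0|$. Every position of $S_1\setminus S_0$ lies on a line of $I_0$ or $J_0$. Hence $|S_0\setminus S_1|\le|S_1\setminus S_0|\le h$. At most $h$ original corruptions lie on those lines. Therefore $|S'|\le3h$ and $\gamma|S'|\le3\eta k$. ∎

**Lemma 6.** *(Scaling) Scaling stops after $\operatorname{poly}$ steps. At the end $\ell_j(\mathcal A)\le8\beta$ for all $j$, and $\ell_j(\mathcal A)\ge2\beta$ whenever $w_j<1$.*

*Proof.* Halving $w_j$ divides its leverage by at most four and lowers no other leverage. This proves the bounds.

Let $\widehat V$ be a basis matrix of $\widehat{\mathcal V}$ formed from padded rows of $X_{I,J}$. Each step multiplies $\det(\widehat V^TW^2\widehat V)$ by $1-\frac34\ell_j\le e^{-6\beta}$. After $t$ steps, one of the disjoint bases of Lemma 4 has received at most $2\beta t$ halvings. By Cauchy–Binet,

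$$2^{-\operatorname{poly}}\,4^{-2\beta t}\le\det(\widehat V^TW^2\widehat V)\le2^{\operatorname{poly}}e^{-6\beta t}.$$

Since $2\ln4<6$, we get $t\le\operatorname{poly}$. ∎

**Lemma 7.** *(Reference matrix) Outside an event of probability $d^{-12}$ that depends only on $\Omega$, every fitting round with $k\ge\eta$ admits a set $J''\subseteq J'$ with $\beta|J''^c|=O(k)$ and a matrix $V$ with $n$ rows such that:*

1. *$V^TV\preceq\mathrm{Id}$, $\operatorname{tr}(\mathrm{Id}-V^TV)=O(k)$, and $\|V_j\|^2\le16\beta$.*
2. *$\Pi_{J''}\mathcal A$ lies in the sum of $\operatorname{range}(V)$ and a space of dimension at most $6k$.*
3. *Whenever $G\succeq0$, $G_{vv}\le3\tau_v$ and $\|A_i\|^2\le\tau_{\rm r}$, the matrix $Z=G_{12}+AV^T$ satisfies*

$$\|Z\|_F^2=O\big(p^{-1}\|P_\Omega Z\|_F^2+\eta(\operatorname{tr}G+\|A\|_F^2)+k\big).\tag{3}$$

*Proof.* Put $\mathcal A'=\Pi_{J'}\mathcal A$ and $\mathcal B=\Pi_{J'}W\mathcal V^*$. By Lemma 4 they share a subspace of dimension at least $r-4k$, whose codimension in $\mathcal A'$ is at most $6k$. Hence $\|P_{\mathcal A'}-P_{\mathcal B}\|_F^2\le10k$. Since $\dim\mathcal A'\le\dim\mathcal A$,

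$$\|P_{\mathcal A}-P_{\mathcal A'}\|_F^2\le2\|(\mathrm{Id}-P_{\mathcal A'})P_{\mathcal A}\|_F^2\le2\|\Pi_{J'^c}P_{\mathcal A}\|_F^2\le16\beta|J'^c|.$$

Let $\delta_j$ be the norm of column $j$ of $P_{\mathcal A}-P_{\mathcal B}$. Then $\sum_j\delta_j^2=O(k)$ and $|\ell_j(\mathcal A)^{1/2}-\ell_j(\mathcal B)^{1/2}|\le\delta_j$. Take $J''=\{j\in J':\delta_j^2\le\beta\}$, so that $\beta|J''^c|=O(k)$. For $j\in J''$, Lemma 6 gives

$$\ell_j(\mathcal B)\le16\beta,\qquad\text{and}\qquad \ell_j(\mathcal B)\ge\beta/6\ \text{ if }w_j<1.\tag{4}$$

Let $V$ be $\Pi_{J''}$ times an orthonormal basis matrix of $\mathcal B$. Its trace deficit is $\sum_{j\notin J''}\ell_j(\mathcal B)\le\sum_{j\notin J''}(16\beta+2\delta_j^2)=O(k)$. Claims 1 and 2 follow.

*A family fixed before sampling.* Fix $r$ independent rows of $L^*$, and let $y_j\in\mathbb Q^r$ be the columns of this submatrix. With $H=\sum_{j\in J'}w_j^2y_jy_j^T$, we have $\ell_j(\mathcal B)=w_j^2y_j^TH^+y_j$ on $J'$.

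Apply Theorem 13 to the nonzero terms of $H$. Raise each nonzero coefficient $s_j$ to the least power of two that is at least $\max(s_j,1)$. This gives

$$\widetilde H=\sum_{j\in J_1}2^{a_j}y_jy_j^T,\qquad |J_1|\le4r,\qquad H\preceq\widetilde H\preceq19H.$$

The integers $a_j$ satisfy $|a_j|\le\operatorname{poly}$, because $w_j^2\le2^{a_j}\le19\operatorname{tr}H/\|y_j\|^2$. There are only $\exp(O(r\log(dB)))$ matrices of this form.

Put $\tilde w_j^2=\min(1,\beta/(y_j^T\widetilde H^+y_j))$. Let $\widetilde V$ have rows $\tilde w_j(\widetilde H^+)^{1/2}y_j$ on $J''$ and zero rows elsewhere. It depends only on $(J'',\widetilde H)$, and its squared row norms are at most $\beta$. By (4), $w_j/\tilde w_j$ lies between two positive absolute constants on $J''$. Consequently

$$V=\Theta\widetilde V\Xi,\qquad \Theta\text{ diagonal},\qquad \|\Theta\|,\|\Theta^{-1}\|,\|\Xi\|=O(1).$$

Apply Lemma 10 to every possible $\widetilde V$, with $\rho_1=C\tau_{\rm r}$, $\rho_2=C\tau_{\rm c}$ and

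$$\Lambda=C\big((|J''^c|+1)\log d+r\log(dB)\big),$$

where $C$ is a large absolute constant. The failure probabilities sum to at most $d^{-12}$. Use the resulting inequality on $Z\Theta^{-1}=G_{12}\Theta^{-1}+(A\Xi^T)\widetilde V^T$. By (2),

$$\max_v\tau_v\log d\le\eta p,\qquad \gamma\log d\le\beta\le\eta,\qquad \gamma r\log(dB)\le\eta\le k.$$

Thus $\gamma\Lambda=O(k)$, which proves (3).

*The incoherent case.* Here $\ell_j(\mathcal V^*)\le\eta\beta$ for all $j$. Put $\Gamma=J'^c\cup\{j:w_j<1\}$. By (4) and (F2),

$$\tfrac\beta6(|\Gamma|-|J''^c|)\le\sum_{j\in\Gamma}\ell_j(\mathcal B)\le\eta\beta|\Gamma|.$$

Hence $\beta|\Gamma|=O(k)$. Redefine $J''=\Gamma^c$, and let $V$ be $\Pi_{J''}$ times a fixed orthonormal basis matrix of $\mathcal V^*$. Its range is $\Pi_{J''}\mathcal B$, and claims 1 and 2 still hold. This $V$ depends only on $J''$, so $\Lambda=C(|J''^c|+1)\log d$ suffices. The second term of (2) is used nowhere else. ∎

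**Lemma 8.** *(Fitting) The fitting step takes polynomial time. On the event of Lemma 7, if $k\ge\eta$, its rounded output equals $L^*$ outside $O(\eta^2kb_1)$ rows and $O(\eta kb_2)$ columns.*

*Proof.* **Termination.** Multiplying $x_v$ by $\theta$ changes each affected logarithm in the first two terms of $F$ by $\ln(1-(1-1/\theta)a)$, where $a$ is that logarithm's contribution to $\operatorname{load}_v$. The total change in $F$ is at most $(1/\theta-1)\operatorname{load}_v+\pi_v\log_2\theta$. So each scale move lowers $F$ by at least $\pi_v/2$.

Concavity of $\ln$ and $\ln\det$ gives $F(G',x)-F(G,x)\le\mathcal Q(G')-\mathcal Q(G)$. So each accepted convex step lowers $F$ by at least $\eta$.

All terms of $F$ are nonnegative, and initially $F\le\operatorname{poly}$. Hence there are polynomially many moves, and $x_v,\|G\|\le2^{\operatorname{poly}}$ throughout. The minimizers of $\mathcal Q$ are similarly bounded. Each convex step can therefore be solved by the ellipsoid method [22], with its output on a fixed grid of mesh $2^{-\operatorname{poly}}$.

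At termination, with $\mathcal E=\mathcal Q(G)$,

$$\mathcal E\le\min\mathcal Q+2\eta,\qquad \operatorname{load}_v\le3\pi_v,\qquad \operatorname{load}_v\ge\pi_v/2\ \text{ if }x_v>1.\tag{5}$$

We will show that $\mathcal E=O(k)$.

**Normalization.** The target of the fit is $Y=L^*W/\lambda$. Put

$$Y_0=L^*_{[m],J'}\,(L^*_{I',J'})^+\,X_{I',[n]}\,\Pi_JW/\lambda.$$

The rows of $Y_0$ lie in $\mathcal A$, and $(Y-Y_0)\Pi_{J'}$ has rank at most $4k$ by Lemma 4. Also $\|Y_0\|_*\le2^{\operatorname{poly}}\le\eta\sqrt\kappa$. This is how $\kappa$ is chosen.

Write $D=\operatorname{diag}(D_1,D_2)$. From now on replace $G$ by $D^{-1/2}GD^{-1/2}$, and divide the $(i,j)$ entries of $Y$, $Y_0$, the data and the residuals by $\sqrt{x_ix_j}$. Put

$$K=\kappa D_2^{-1/2}P_{\mathcal A}D_2^{-1/2},\qquad R_1=(\mathrm{Id}+G_{11})^{-1},\qquad R_2=(\mathrm{Id}+K+G_{22})^{-1}.$$

In these coordinates

$$\mathcal Q(G')=\operatorname{tr}R_1G'_{11}+\operatorname{tr}R_2G'_{22}+\gamma\sum_\Omega\frac{(e'_{ij})^2}{\tau^2+e_{ij}^2}.$$

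The determinant's contributions to the loads are the diagonal entries of $\mathrm{Id}-R_1$ and $\mathrm{Id}-R_2$. Since $R_2^{1/2}KR_2^{1/2}\preceq\mathrm{Id}$, the choice of $\kappa$ gives

$$\|R_1^{1/2}Y_0R_2^{1/2}\|_*\le\eta.\tag{6}$$

**Few lines are discounted.** Factor $G=\binom\Phi\Psi\binom\Phi\Psi^T$. Put $\Psi'=(\mathrm{Id}+K)^{-1}\Psi$, $T_1=\Phi^T\Phi$ and $T_2=\Psi^T\Psi'$. Then $\Psi'^T\Psi'\preceq T_2$. The Woodbury identity gives $\operatorname{tr}R_aG_{aa}=\operatorname{tr}T_a(\mathrm{Id}+T_a)^{-1}$ for $a=1,2$, and

$$\mathrm{Id}-R_1=\Phi(\mathrm{Id}+T_1)^{-1}\Phi^T,\qquad \mathrm{Id}-R_2=K(\mathrm{Id}+K)^{-1}+\Psi'(\mathrm{Id}+T_2)^{-1}\Psi'^T.\tag{7}$$

Let $\Gamma_1,\Gamma_2$ be the rows and columns with $x_v>1$. The total load of all rows is at most $\mathcal E$.

The matrix $K(\mathrm{Id}+K)^{-1}$ is dominated by the projector onto $D_2^{-1/2}\mathcal A$. By (F2) and Lemma 6, its diagonal sum on $\Gamma_2$ is at most $8\beta|\Gamma_2|$. The remaining contributions to the column loads total at most $\mathcal E$. So (5) gives

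$$|\Gamma_1|\le2\eta^2b_1\mathcal E,\qquad 8\beta|\Gamma_2|\le\mathcal E.\tag{8}$$

**The error is small outside few lines.** Put $T=T_1+T_2$, so that $\operatorname{tr}T(\mathrm{Id}+T)^{-1}\le\mathcal E$. Let $Q$ project onto the eigenspaces of $T$ with eigenvalue at most one. Then

$$\operatorname{rank}(\mathrm{Id}-Q)\le2\mathcal E,\qquad \operatorname{tr}TQ\le2\mathcal E,\qquad Q\preceq2(\mathrm{Id}+T_a)^{-1}.$$

Let $G^\circ$ be the Gram matrix of the rows of $\Phi Q$ and $\Pi_{J''}\Psi'Q$. It satisfies $\|G^\circ\|\le1$ and $\operatorname{tr}G^\circ\le2\mathcal E$. By (7) and (5), $G^\circ_{vv}\le6\pi_v\le\tau_v$. Moreover,

$$G_{12}=\Phi Q\Psi'^T+\Phi(\mathrm{Id}-Q)\Psi^T+\Phi Q\Psi^TK(\mathrm{Id}+K)^{-1}.$$

The rows of the last term lie in $D_2^{-1/2}\mathcal A$, as do those of $Y_0$. Put $u=2\mathcal E+10k$. By Lemma 7(2),

$$\Delta:=(G_{12}-Y)\Pi_{J''}=G^\circ_{12}+N,$$

where the rows of $N$ lie in $\operatorname{range}(D_2^{-1/2}V)$ plus a space of dimension at most $u$. Lemma 5 gives

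$$p^{-1}\sum_\Omega\min(\tau^2,\Delta_{ij}^2)\le2\gamma\sum_\Omega q_{ij}+\gamma|S'|\le u.$$

By (8), Lemma 9 applies with $E_0=D_2^{-1/2}$. Let $\mathcal D$ be the set it provides, and call a line *bad* if it belongs to $\mathcal D\cup J''^c$. Let $\Pi_1,\Pi_2$ project onto the other rows and columns, and put $\Delta_0=\Pi_1\Delta\Pi_2$. The entries of $\Delta_0$ have magnitude at most $3\tau$, and $\|\Delta_0\|_F^2=O(u)$. By (5), the total load $\xi$ of the bad lines satisfies

$$\xi\le3\eta\sum_{v\in\mathcal D}\tau_v+96\beta|J''^c|=O(\eta u+k).$$

**A competitor for the convex step.** Put $Z'=G_{12}-\Delta_0$. It equals $Y$ off the bad lines and $G_{12}$ on them.

Consider its residual term in $\mathcal Q$. The bad lines contribute at most $\xi$. Off those lines, an entry outside $S'$ contributes zero, and an entry of $S'$ contributes at most $\gamma(|e_{ij}|+3\tau)^2/(\tau^2+e_{ij}^2)\le10\gamma$. With $\widetilde Z=R_1^{1/2}Z'R_2^{1/2}$, (F1) and (5) give

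$$\mathcal E\le2\|\widetilde Z\|_*+\xi+10k+2\eta.\tag{9}$$

Let $P_a$ be the orthogonal projector onto the range of $R_a^{1/2}(\mathrm{Id}-\Pi_a)$. Partition $R=R_a$ into bad ($\mathrm b$) and good ($\mathrm g$) indices. Direct calculation gives

$$\|P_aR_a^{1/2}\Pi_a\|_F^2=\operatorname{tr}(R_{\rm bb}^{-1}R_{\rm bg}R_{\rm gb}),$$

$$\operatorname{tr}P_a(\mathrm{Id}-R_a)=\operatorname{tr}(\mathrm{Id}-R_{\rm bb})-\operatorname{tr}(R_{\rm bb}^{-1}R_{\rm bg}R_{\rm gb}).$$

These two nonnegative numbers sum to $\operatorname{tr}(\mathrm{Id}-R_{\rm bb})\le\xi$. Now

$$\widetilde Z=(R_1^{1/2}\Phi)(R_2^{1/2}\Psi)^T-R_1^{1/2}\Pi_1\Delta_0\Pi_2R_2^{1/2}.$$

Each $R_a^{1/2}G_{aa}R_a^{1/2}$ is dominated by $\mathrm{Id}-R_a$ and has trace at most $\mathcal E$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$\|P_1\widetilde Z\|_*+\|\widetilde ZP_2\|_*=O(\sqrt{\xi u}),\qquad \|\widetilde Z\|_F=O(\sqrt u).$$

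The remaining part $(\mathrm{Id}-P_1)\widetilde Z(\mathrm{Id}-P_2)$ does not depend on the entries of $Z'$ on bad lines. In computing it we may replace $Z'$ by $Y_0+(Y-Y_0)\Pi_{J'}$. By (6), it is within $\eta$ in nuclear norm of a matrix of rank at most $4k$. Its nuclear norm is thus at most $\sqrt{4k}(\|\widetilde Z\|_F+\eta)+\eta=O(\sqrt{ku})$.

Substituting in (9) gives $u=O\big(\sqrt{(\eta u+k)u}+\eta u+k\big)$. For small $\eta$, this forces $u=O(k)$.

**Conclusion.** By (8) and Lemma 9, the sets $\Gamma_1,\Gamma_2$ and the bad lines together contain $O(\eta^2kb_1)$ rows and $O(\eta kb_2)$ columns. Elsewhere $x_i=x_j=1$ and $|(G_{12}-Y)_{ij}|\le3\tau\le1$. So $|X_{ij}-L^*_{ij}|\le2^{-2B-2}$ there, and rounding is exact. ∎

**Lemma 9.** *(From sampled error to full error) Let $V$ be as in Lemma 7, and let $u\ge k$. Let $E_0$ be diagonal with entries in $[0,1]$, of which at most $u/\beta$ differ from one. Suppose $\Delta=G^\circ_{12}+N$, where:*

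- *$0\preceq G^\circ\preceq\mathrm{Id}$, $G^\circ_{vv}\le\tau_v$ and $\operatorname{tr}G^\circ\le u$;*
- *the rows of $N$ lie in $\operatorname{range}(E_0V)$ plus a space of dimension at most $u$;*
- *$p^{-1}\sum_\Omega\min(\tau^2,\Delta_{ij}^2)\le u$.*

*Then there is a set $\mathcal D$ of lines with $\sum_{v\in\mathcal D}\tau_v=O(u)$, outside which $\Delta$ has squared Frobenius norm $O(u)$ and entries of magnitude at most $3\tau$.*

*Proof.* Consider all representations $N=H_{12}+A(E_0V)^T$ with $H\succeq0$. Put $z_i=H_{ii}+\|A_i\|^2$ for rows and $z_j=H_{jj}$ for columns. Let $\psi(z)=z$ on $[0,1]$ and $\psi(z)=1+\ln z$ for $z>1$. Choose a representation minimizing $\sum_v\tau_v\psi(z_v/\tau_v)$. It exists by coercivity.

Let $E=\operatorname{diag}(E_1,E_2)$ be the positive diagonal matrix with $E_{vv}^2=\min(1,\tau_v/z_v)$. Define

$$\mathcal D=\{v:z_v>\tau_v\},\qquad s=\sum_vE_{vv}^2z_v\ge\sum_{v\in\mathcal D}\tau_v.$$

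Put $N'=E_1NE_2$, $\Delta'=E_1\Delta E_2$ and $V'=E_2E_0V$. Concavity of $\psi$ shows that the chosen representation also minimizes $\sum_vE_{vv}^2z_v$ with $E$ held fixed. Equivalently,

$$s\le\operatorname{tr}H'+\|A'\|_F^2\quad\text{whenever }N'=H'_{12}+A'V'^T,\ H'\succeq0.\tag{10}$$

Since $\|V_j\|^2\le16\beta\le\tau_{\rm c}$, the rows of $V$ that are changed in $V'$ have total squared norm at most $16u+s$. Hence $\operatorname{tr}(\mathrm{Id}-V'^TV')=O(u+s)$, and only $O(u+s)$ squared singular values of $V'$ are below $1/2$.

Project the rows of $N'$ onto the span of the other left singular vectors of $V'$. This gives $N'=A'V'^T+N''$, where

$$\|A'\|_F^2\le2\|N'\|_F^2,\qquad \|N''\|_F\le\|N'\|_F,\qquad \operatorname{rank}N''=O(u+s).$$

By (10) and (F1), $s\le2\|N'\|_F^2+O(\sqrt{u+s})\|N'\|_F$. Since $\|G^\circ_{12}\|_F^2\le u$, it follows that

$$s=O(\|\Delta'\|_F^2+u).\tag{11}$$

On the other hand, $\Delta'=E_1G^\circ_{12}E_2+E_1H_{12}E_2+E_1AV'^T$, and each term has entries of magnitude at most $\tau$. Thus $|\Delta'_{ij}|\le\min(3\tau,|\Delta_{ij}|)$ and $p^{-1}\|P_\Omega\Delta'\|_F^2\le9u$. We can also write

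$$\Delta'=\big[E_1(G^\circ+H)_{12}E_2+E_1A(V'-V)^T\big]+(E_1A)V^T.$$

The bracket is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $3\tau_v$ and trace $O(u+s)$. The matrix $E_1A$ has squared row norms at most $\tau_{\rm r}$, with sum at most $s$. So (3) gives $\|\Delta'\|_F^2=O(u+\eta s)$.

For small $\eta$, combining this with (11) gives $s=O(u)$ and $\|\Delta'\|_F^2=O(u)$. Finally, $\Delta'=\Delta$ outside $\mathcal D$. ∎

**Lemma 10.** *(Sampling inequality) Fix $\rho_1,\rho_2>0$, $\Lambda\ge\log d$, and a matrix $V$ with $\|V_j\|^2\le\rho_2$. With probability at least $1-e^{-\Lambda}$, for all $G\succeq0$ and $A$ with $G_{ii},\|A_i\|^2\le\rho_1$ on rows and $G_{jj}\le\rho_2$ on columns, the matrix $Z=G_{12}+AV^T$ satisfies*

$$p\|Z\|_F^2=O\big(\|P_\Omega Z\|_F^2+\max(\rho_1,\rho_2)(\operatorname{tr}G+\|A\|_F^2)\log d+\rho_1\rho_2\Lambda\big).$$

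*Proof.* By rescaling rows and columns, assume $\rho_1=\rho_2=1$. The admissible pairs $(G,A)$ form a compact convex set $\mathcal K$, on which $|Z_{ij}|\le2$. Define the strictly convex function

$$\phi(G,A)=\operatorname{tr}G-\ln\det(\mathrm{Id}+G)+\|A\|_F^2\ge0.$$

Since $(\mathrm{Id}+G)_{vv}\le2$, its second derivative in a direction $(\dot G,\dot A)$ satisfies, for every $(i,j)$,

$$\|(\mathrm{Id}+G)^{-1/2}\dot G(\mathrm{Id}+G)^{-1/2}\|_F^2+2\|\dot A\|_F^2\ge\tfrac14(\dot G_{12})_{ij}^2+2\langle\dot A_i,V_j\rangle^2\ge\tfrac18\dot Z_{ij}^2.\tag{12}$$

Fix $(G,A)\in\mathcal K$ and put $\nu=\operatorname{tr}G+\|A\|_F^2$. We describe $Z$ by a list of constraints, initially empty. At any time, let $\widehat Z$ be the matrix associated with the minimizer of $\phi$ over $\mathcal K$ subject to the list.

Process the levels $t=1,\frac12,\frac14,\dots$, ending with the first level that is at most $1/d$. At level $t$, while some $|\widehat Z_{ij}-Z_{ij}|>t/4$, add the constraint that entry $(i,j)$ lies in an interval $[at/8,(a+1)t/8]$, $a\in\mathbb Z$, containing $Z_{ij}$.

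Each new constraint moves $\widehat Z_{ij}$ by at least $t/8$. By (12) and first-order optimality, it raises the minimum of $\phi$ by at least $t^2/1024$. The pair $(G,A)$ stays feasible, so that minimum never exceeds $\nu$. If $n_t$ is the length of the list at the end of level $t$, summing a geometric series gives

$$\sum_tn_tt^2=O(\nu).\tag{13}$$

At the end of level $t$, let $\Sigma_t=\{(i,j):|\widehat Z_{ij}|\ge3t/4\}$. Then

$$\{|Z_{ij}|\ge t\}\subseteq\Sigma_t\subseteq\{|Z_{ij}|\ge t/2\}.$$

The set $\Sigma_t$ is determined by $t$ and the list, and each constraint has $d^{O(1)}$ possible values. For a fixed set $\Sigma$ we have $\mathbb Ee^{-|\Sigma\cap\Omega|}\le e^{-p|\Sigma|/2}$. Markov's inequality and a union bound over levels and lists show that, with probability at least $1-e^{-\Lambda}$, all such sets satisfy

$$p|\Sigma_t|\le2|\Sigma_t\cap\Omega|+O(n_t\log d+\Lambda).$$

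Multiply by $t^2$ and sum over the levels. The result follows from (13) and the bounds

$$\|Z\|_F^2\le1+4\sum_tt^2|\Sigma_t|,\qquad \sum_tt^2|\Sigma_t\cap\Omega|\le\tfrac{16}3\|P_\Omega Z\|_F^2.\qquad∎$$

**Lemma 11.** *(Properties of the sample) With probability at least $1-d^{-12}$:*

*(a) The observed positions of each row contain at least $pb_2/4$ disjoint column bases of $L^*$.*

*(b) For each set of $t\le7\eta^2b_2$ columns, at most $\eta tb_1/b_2$ rows have more than $pb_2/20$ observations in that set.*

*Proof.* (a) A *flat* is a set of columns containing every column in its span. Let $\mathcal F$ be a proper flat and put $\alpha=\lfloor|\mathcal F^c|/b_2\rfloor\ge1$. One of the $b_2$ disjoint bases has at most $\alpha$ elements outside $\mathcal F$. Its other elements, together with at most $\alpha$ further columns, span $\mathcal F$. There are therefore at most $d^{2\alpha+1}$ flats with this value of $\alpha$.

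By Chernoff's bound, a given row has fewer than $p|\mathcal F^c|/3$ observations in $\mathcal F^c$ with probability at most $e^{-\alpha pb_2/6}$. By (2), except with probability $d^{-13}$ this happens for no row and no flat.

A flat of rank $r-g$ omits at least $gb_2$ columns, and hence at least $gpb_2/3$ observed positions of each row. So those positions have rank $r$, and Theorem 12 gives $\lfloor pb_2/3\rfloor\ge pb_2/4$ disjoint bases among them.

(b) A given row has more than $pb_2/20$ observations in a given set with probability at most $(20et/b_2)^{pb_2/20}\le e^{-pb_2/20}$. Put $a=\lfloor\eta tb_1/b_2\rfloor+1$. The probability that some $t$ columns have $a$ such rows is at most $d^{t+a}e^{-apb_2/20}$. Since $t<ab_2/(\eta b_1)$, (2) bounds this by $e^{-pb_2/40}\le d^{-14}$. Sum over $t$. ∎

**Theorem 12.** *(Edmonds [20]) A finite family of vectors contains $b$ disjoint bases of its span if and only if, for every $t$, deleting any $t$ vectors lowers the rank by at most $t/b$. For rational vectors, a largest family of disjoint bases can be found in polynomial time.*

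**Theorem 13.** *(Batson, Spielman and Srivastava [21]) For any $y_1,\dots,y_n\in\mathbb R^r$ there are $s_j\ge0$, at most $4r$ of them nonzero, such that*

$$\sum_jy_jy_j^T\preceq\sum_js_jy_jy_j^T\preceq9\sum_jy_jy_j^T.$$
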